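\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{rexample}{Running Example Part}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
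\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}

\title{On the domain of attraction of switching systems whose\\ constraints are unbounded or active at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal admissible invariant set of an asymptotically stable switching linear system under closed semi-algebraic constraints. Athanasopoulos and Jungers showed that backward reachability finds this set in finitely many steps if the constraint set is bounded and has the origin in its interior. First, we replace both hypotheses by two weaker conditions on the cones of the constraint set at the origin and at infinity. In every dimension, these conditions are sufficient for termination for all stable systems, and necessary for almost all of them. Next, in the plane, we give an accelerated iteration which returns the exact set for every stable system, provided that the constraint set is compact and each gap that it leaves at the origin has angle at least $\pi$. This covers compact sets that are convex, or whose active constraints have non-zero gradients. The angle $\pi$ and the dimension two are both optimal. Finally, using the recent undecidability of $2\times2$ matrix mortality, we show that termination of backward reachability is undecidable for two tangent discs in $\R^2$, for a ball in $\R^3$ and for a polytope in $\R^4$.
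\end{abstract}

\section{Introduction}

The maximal admissible invariant set of a constrained system consists of the states from which no trajectory ever violates the constraints. For a stable switching linear system it is also the admissible domain of attraction. The usual way to compute it is to intersect successive pre-images of the constraint set until nothing changes \cite{GT,BM}, so the main question is whether this iteration stops.

Athanasopoulos and Jungers \cite[Theorem 1]{AJ} proved that it stops for polynomial, possibly non-convex, constraints under two geometric hypotheses: the constraint set is bounded, and the origin is one of its interior points. These hypotheses exclude a state that comes to rest in contact with an obstacle or at a physical limit, as well as motion in an unbounded workspace. It is noted in \cite[Section 2.2]{AJ} that removing the second one is unresolved even for polyhedra; see also \cite{BO}.

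The later termination results known to us keep hypotheses of the same kind. Wang, Jungers and Ong \cite{WJO} treat a larger class of non-convex constraints, which still define a compact neighborhood of the origin. Wang and Axehill \cite{WA} allow disturbances, and require a bounded iterate and an invariant set that satisfies the constraints with a positive margin. Without disturbances, such a margin places the origin in the interior. On the other hand, examples of Ahmadi and G\"unl\"uk \cite{AG} show that the hypotheses cannot simply be deleted.

In this paper we determine what should replace them. There are three contributions, all for stable systems and closed semi-algebraic constraint sets.

\emph{A criterion in every dimension.} We give two conditions that involve only cones attached to the constraint set. They imply termination (Theorem~\ref{th:suf}) and hold trivially in the setting of \cite{AJ}. For each constraint set they are also necessary for all systems outside a set of measure zero (Theorem~\ref{th:nec}). No convexity, smoothness or constraint qualification is assumed. Necessity rests on a general position property: for a generic system in $\R^n$, at most $n-1$ switching words can send a given non-zero vector into a prescribed homogeneous hypersurface.

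\emph{Exact computation in the plane.} When the iteration does not stop, the maximal set may be bounded by curves that occur in no iterate. We give an accelerated iteration that finds them. It terminates for every stable planar system, generic or not, if the constraint set is compact and its gaps at the origin have angle at least $\pi$ (Theorem~\ref{th:plane}). In particular, the interior point hypothesis can be dropped for planar polytopes, for compact convex sets, and for a smooth obstacle touching the equilibrium in a bounded workspace.

\emph{Limits.} With any smaller angle, or in dimension three, the maximal set need not be semi-algebraic. For three fixed constraint sets, in dimensions two, three and four, no algorithm decides whether it reduces to the origin, or whether the iteration stops (Theorem~\ref{th:undec}).

Some of our tools come from program verification. For one matrix and homogeneous linear constraints, Dai and Xia \cite{DX} compute the set of non-terminating states in the plane and show that it need not be semi-algebraic in higher dimension. Theorem~\ref{th:plane} allows arbitrary switching and curved, non-convex constraints. Describing the eventual behavior of one matrix through dominant terms is a known technique \cite{Tiwari,HFG}, and so is the acceleration of short cycles in a fixed point computation \cite{LS}. Our part is the proof that finitely many accelerations suffice here. Undecidability of threshold problems for matrix products in large fixed dimension is classical \cite{BC}. The small dimensions in Theorem~\ref{th:undec} come from a short reduction to a recent preprint of Quartz, Shevchenko, De Sterck and Liu \cite{QSDL}, on which no other result of this paper depends.

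Section~\ref{sec:prel} introduces the setting, the cones and the notion of genericity. Section~\ref{sec:char} proves the criterion. Section~\ref{sec:impl} presents the algorithms and their limits, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes. Termination of the planar algorithm is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The interior, closure and boundary of $\cY$ are $\inte\cY$, $\cl\cY$ and $\partial\cY$. The pre-image of $\cY$ under a possibly singular matrix $A$ is $A^{-1}\cY$. A cone is a set preserved by multiplication with positive scalars; it need not be convex. Given matrices $A_1,\dots,A_M$ and a word $w=i_1\cdots i_t$ over $\{1,\dots,M\}$, we put $|w|:=t$ and $A_w:=A_{i_t}\cdots A_{i_1}$. The empty word gives the identity. A semi-algebraic set is a finite Boolean combination of polynomial inequalities. Statements about computability refer to real algebraic data, for which quantifier elimination is effective.

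\subsection{Setting and problem formulation}

Let $\cA=(A_1,\dots,A_M)$ be a tuple of real $n\times n$ matrices. We consider
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\cX,\qquad t\in\N,
\end{equation}
where the switching signal $\sigma$ is arbitrary.

\begin{assumption}\label{as:stable}
The System \eqref{eq:sys} is asymptotically stable.
\end{assumption}

\begin{assumption}\label{as:set}
The set $\cX\subseteq\R^n$ is closed and semi-algebraic.
\end{assumption}

Assumption~\ref{as:stable} means that the joint spectral radius $\rho(\cA):=\lim_t\max_{|w|=t}\|A_w\|^{1/t}$ is less than one \cite{Jungers}. Equivalently, there are $\Gamma\ge1$ and $\varepsilon\in(0,1)$ with
\begin{equation}\label{eq:exp}
\|A_w\|\le\Gamma\varepsilon^{|w|}\quad\text{for all words }w.
\end{equation}

\begin{definition}
A set $\cY$ is \emph{invariant} if $A_i\cY\subseteq\cY$ for all $i$. The \emph{maximal admissible invariant set} is the largest invariant subset of $\cX$, namely
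$\cM:=\{x: A_wx\in\cX\text{ for all }w\}$.
\end{definition}

With the pre-image map $\cC(\cY):=\bigcap_iA_i^{-1}\cY$, the backward reachability iteration is
\begin{equation}\label{eq:iter}
\cS_0:=\cX,\qquad \cS_{k+1}:=\cX\cap\cC(\cS_k).
\end{equation}
Thus $\cS_k=\{x:A_wx\in\cX\text{ for all }|w|\le k\}$, and $\cS_k=\cS_{k+1}$ holds exactly when $\cS_k=\cM$. If this happens for some $k$, we say that the iteration \emph{terminates}. The sequence in \cite[Theorem 1]{AJ} is the image of \eqref{eq:iter} under the Veronese lifting, and the two sequences terminate together. Our problem is to find when \eqref{eq:iter} terminates, and whether $\cM$ can be computed when it does not.

\subsection{The cones of the constraint set}

Throughout, the symbol $*$ stands for $0$ or $\infty$.

\begin{definition}
For $\cY\subseteq\R^n$, let
\begin{align*}
\cT_*(\cY)&:=\{v:\ t_jv_j\in\cY\text{ for some }v_j\to v\text{ and some positive }t_j\to *\},\\
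\cI_*(\cY)&:=\R^n\setminus\cT_*(\R^n\setminus\cY),\\
\cI(\cY)&:=\inte\{v:\ tv\in\cY\text{ for all }t>0\}.
\end{align*}
\end{definition}

The sets $\cT_0$ and $\cT_\infty$ are the usual tangent and horizon cones \cite{RW}. A vector $v$ belongs to $\cI_0(\cY)$ if and only if there is $\delta>0$ such that $tv'\in\cY$ whenever $\|v'-v\|<\delta$ and $0<t<\delta$. The same holds for $\cI_\infty(\cY)$ with $t>1/\delta$.

\begin{fact}\label{f:cones}
(i) The cones $\cT_*(\cY)$ are closed, the cones $\cI_*(\cY)$ and $\cI(\cY)$ are open, and all of them are monotone in $\cY$. Moreover, $\cI(\cY)\subseteq\cY$ and $\cI(\cY)\subseteq\cI_*(\cY)\subseteq\cT_*(\cY)$.

(ii) The operation $\cI_*$ commutes with finite intersections and with invertible linear maps.

(iii) If $v\in\cI_0(\cY)\cap\cI_\infty(\cY)$ and $tv\in\inte\cY$ for all $t>0$, then $v\in\cI(\cY)$.
\end{fact}
\begin{proof}
Statements (i) and (ii) follow from the definitions. In (iii), for some $\delta>0$ and all $v'$ near $v$ we have $tv'\in\cY$ when $t<\delta$ or $t>1/\delta$. The remaining values of $t$ are covered by compactness of $[\delta,1/\delta]$.
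\end{proof}

\begin{rexample}
Let
\[
A_1=\begin{bmatrix}1/2&0\\0&-1/4\end{bmatrix},\quad
A_2=\begin{bmatrix}1/2&0\\1/8&1/8\end{bmatrix},\quad
\cX=\{x:\ x_1+x_2\ge-2,\ \ x_1+x_2+2\|x\|^2\ge0\}.
\]
Both matrices have norm less than one. The set $\cX$ is a half-plane with a round obstacle that touches the origin, so it violates both hypotheses of \cite{AJ}. Its cones are
$\cT_0(\cX)=\cT_\infty(\cX)=\{v_1+v_2\ge0\}$ and $\cI_0(\cX)=\cI(\cX)=\{v_1+v_2>0\}$.
\end{rexample}

\subsection{Generic systems}

Fix a non-zero polynomial $F$ that vanishes on $\partial\cX$, for instance the product of the non-zero polynomials in a description of $\cX$. Let $F_0$ and $F_\infty$ be its non-zero homogeneous parts of lowest and highest degree.

\begin{fact}\label{f:bdry}
If $v\in\cT_*(\cX)\setminus\cI_*(\cX)$, then $F_*(v)=0$.
\end{fact}
\begin{proof}
Let $*=0$. For every $\delta>0$, the connected set $\{tv':\|v'-v\|<\delta,\ 0<t<\delta\}$ meets both $\cX$ and its complement, so it meets $\partial\cX$. Hence $F(t_jv_j)=0$ for some $v_j\to v$ and positive $t_j\to0$. Divide by $t_j^{\deg F_0}$ and pass to the limit. For $*=\infty$, use $t>1/\delta$ and divide by $t_j^{\deg F}$.
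\end{proof}

\begin{definition}\label{def:gen}
The tuple $\cA$ is \emph{generic} for $\cX$ if every $A_i$ is invertible and if, for each $v\ne0$ and each $*\in\{0,\infty\}$, at most $n-1$ words $w$ satisfy $F_*(A_wv)=0$.
\end{definition}

\begin{proposition}\label{p:gen}
Under Assumption~\ref{as:set}, the tuples that are not generic for $\cX$ lie in a countable union of proper algebraic subsets of $(\R^{n\times n})^M$. In particular, they form a meagre set of Lebesgue measure zero.
\end{proposition}
\begin{proof}
Let $H$ be $F_0$ or $F_\infty$. A non-zero constant has no zeros, so assume that $H$ has degree $d\ge1$. Recall that $n$ forms of degree $d$ in $n$ variables have a common zero in $\mathbb{C}^n\setminus\{0\}$ if and only if their resultant, which is a polynomial in their coefficients, vanishes \cite[Ch.~3]{CLO}. For distinct words $w_1,\dots,w_n$, the resultant of $H(A_{w_1}x),\dots,H(A_{w_n}x)$ is a polynomial in the entries of $\cA$. There are countably many choices of words, so it suffices to find one tuple at which this polynomial is non-zero.

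Choose coordinates such that $H(1,0,\dots,0)\neq0$. Identify $x$ with the polynomial $f(z)=x_1+x_2z+\dots+x_nz^{n-1}$, and define linear maps by $(L_if)(z):=f((M+1)z+i)$. For $w=i_1\cdots i_t$, the first coordinate of $L_wf$ is $f(z_w)$, where
\[
z_w:=\sum_{s=1}^t i_s(M+1)^{s-1}.
\]
Distinct words give distinct integers $z_w$, by uniqueness of the expansion in base $M+1$.

Let $P_\delta:=\diag(1,\delta,\dots,\delta)$ and consider the forms $H(P_\delta L_{w_j}x)$, $j=1,\dots,n$. At $\delta=0$ they are non-zero multiples of $f(z_{w_j})^d$. They have no common non-trivial zero, since a non-zero polynomial of degree less than $n$ cannot have $n$ roots. By continuity of the resultant, the same is true for some $\delta\ne0$. The tuple $A_i:=P_\delta L_iP_\delta^{-1}$ then has the required property.
\end{proof}

\section{Characterization of finite termination}\label{sec:char}

We run the iteration on the cones of $\cX$ in place of $\cX$ itself. Let
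\[
\cK^*_k:=\{v:\ A_uv\in\cT_*(\cX)\text{ for all }|u|\le k\}.
\]

\begin{definition}
Conditions \eqref{eq:C0} and \eqref{eq:Ci} \emph{hold with index} $k$ if, respectively,
\begin{align}
A_wv&\in\cI_0(\cX)&&\text{for all }v\in\cK^0_k\setminus\{0\}\text{ and all }|w|=k+1,\tag{$C_0$}\label{eq:C0}\\
A_wv&\in\cI(\cX)&&\text{for all }v\in\cK^\infty_k\setminus\{0\}\text{ and all }|w|=k+1.\tag{$C_\infty$}\label{eq:Ci}
\end{align}
A condition \emph{holds} if it holds with some index.
\end{definition}

If $0\in\inte\cX$, then $\cI_0(\cX)=\R^n$. If $\cX$ is bounded, then $\cT_\infty(\cX)\subseteq\{0\}$. Hence both conditions hold with index zero in the setting of \cite{AJ}, and the next result contains Theorem~1 of that paper. Condition \eqref{eq:Ci} involves whole rays because a trajectory that comes from far away passes through all scales.

\begin{theorem}\label{th:suf}
Consider the System \eqref{eq:sys} under Assumptions~\ref{as:stable} and~\ref{as:set}. If \eqref{eq:C0} and \eqref{eq:Ci} hold, then there is a finite integer $\overline k$ such that $\cM=\cS_{\overline k}=\cS_{\overline k+1}$.
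\end{theorem}
\begin{proof}
Let $k_0$ and $k_\infty$ be the two indices. We may assume $\cX\ne\R^n$, so that $0\notin\cI(\cX)$.

\emph{Small states.} There is $r>0$ such that
\begin{equation}\label{eq:r}
x\in\cS_{k_0},\ \|x\|\le r\quad\Longrightarrow\quad x\in\cS_{k_0+1}.
\end{equation}
Otherwise there are a word $w$ of length $k_0+1$ and points $x_j\in\cS_{k_0}$ with $x_j\to0$ and $A_wx_j\notin\cX$. These points are non-zero. A limit point $v$ of $x_j/\|x_j\|$ satisfies $v\in\cK^0_{k_0}$ and $A_wv\notin\cI_0(\cX)$, against \eqref{eq:C0}. If $x\in\cS_{k_0}$ and $\|x\|\le r/\Gamma$, then every $A_wx$ has norm at most $r$. Induction on $|w|$ with \eqref{eq:r} gives $A_wx\in\cS_{k_0}$ for all $w$, and so $x\in\cM$.

\emph{Large states.} Write $\cK:=\cK^\infty_{k_\infty}\setminus\{0\}$. Since $\cI(\cX)\subseteq\cT_\infty(\cX)\setminus\{0\}$, condition \eqref{eq:Ci} shows that $\cK$ is invariant. Therefore $A_w\cK\subseteq\cI(\cX)$ for all $|w|>k_\infty$. Consider the open cone
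\[
\cU:=\{v:\ A_uv\in\cI(\cX)\text{ for all }|u|\le k_\infty\}\subseteq\cK.
\]
It follows that $\cU\subseteq\cM$, and that $A_w\cK\subseteq\cU$ for $|w|=k_\infty+1$.

Suppose that $x_j\in\cS_{k_\infty}\setminus\cM$ and $\|x_j\|\to\infty$. Along a subsequence, $x_j/\|x_j\|$ converges to a point of $\cK$. For large $j$ we then have $A_wx_j\in\cU\subseteq\cM$ for all $|w|=k_\infty+1$. Together with $x_j\in\cS_{k_\infty}$, this gives $x_j\in\cM$, a contradiction. Thus $\cS_{k_\infty}\setminus\cM$ lies in a ball $\{\|x\|\le R\}$.

\emph{Conclusion.} Choose $\tau\in\N$ with $\Gamma^2\varepsilon^\tau R\le r$, and set
\begin{equation}\label{eq:kbar}
\overline k:=\max\{k_\infty,\ k_0+\tau\}.
\end{equation}
Suppose that $x\in\cS_{\overline k}\setminus\cM$. Then $\|x\|\le R$. For $|w|=\tau$, the point $A_wx$ lies in $\cS_{k_0}$ and has norm at most $r/\Gamma$, so it lies in $\cM$. Shorter words keep $x$ in $\cX$. Hence $x\in\cM$, a contradiction.
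\end{proof}

\begin{remark}\label{r:open}
For a fixed set $\cX$ and a fixed index, each condition is open in $\cA$. Indeed, a violation is witnessed by a unit vector and one of finitely many words, and it passes to the limit by Fact~\ref{f:cones}(i). Stability is an open property as well. The termination given by Theorem~\ref{th:suf} therefore survives small perturbations of the matrices.
\end{remark}

\begin{rexample}
We have $\cK^0_1=\cK^\infty_1=\{-v_1\le v_2\le2v_1\}$. The two modes preserve the sign of $v_1$ and act on the slope $s=v_2/v_1$ by $s\mapsto-s/2$ and $s\mapsto(1+s)/4$. One step sends $[-1,2]$ into $[-1,3/4]$, and two steps send it into $[-3/8,1/2]$. These last slopes exceed $-1$, so both conditions hold with index one. The iteration terminates, although every iterate is unbounded and has the origin on its boundary.
\end{rexample}

For the converse, we first show that termination pushes the cones strictly inside $\cM$. This step does not use stability.

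\begin{lemma}\label{l:strict}
Let Assumption~\ref{as:set} hold, let $\cA$ be generic for $\cX$, and suppose that $\cS_k=\cM$. Put $m:=n(k+1)-1$. Then, for $*\in\{0,\infty\}$,
\[
A_wv\in\cI_*(\cM)\quad\text{for all }v\in\cK^*_m\setminus\{0\}\text{ and all }|w|\ge m.
\]
\end{lemma}
\begin{proof}
By Fact~\ref{f:bdry} and Definition~\ref{def:gen}, at most $n-1$ words $u$ with $|u|\le m$ satisfy $A_uv\notin\cI_*(\cX)$. Split $\{0,\dots,m\}$ into $n$ blocks of $k+1$ consecutive integers. Some block $\{j,\dots,j+k\}$ contains the length of none of these words. Let $w'$ be the prefix of $w$ of length $j$. By Fact~\ref{f:cones}(ii),
\[
A_{w'}v\in\bigcap_{|u|\le k}A_u^{-1}\cI_*(\cX)=\cI_*(\cS_k)=\cI_*(\cM).
\]
The last cone is invariant, because $A_i\cI_*(\cM)=\cI_*(A_i\cM)\subseteq\cI_*(\cM)$. Hence it contains $A_wv$.
\end{proof}

\begin{theorem}\label{th:nec}
Consider the System \eqref{eq:sys} under Assumptions~\ref{as:stable} and~\ref{as:set}. Suppose that $\cA$ is generic for $\cX$, as almost every tuple is. Then the iteration \eqref{eq:iter} terminates if and only if \eqref{eq:C0} and \eqref{eq:Ci} hold. Moreover, if $\cS_k=\cM$, then \eqref{eq:C0} holds with index $n(k+1)-1$.
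\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{th:suf}. Suppose that $\cS_k=\cM$ and let $m$ be as in Lemma~\ref{l:strict}. That lemma gives \eqref{eq:C0} with index $m$. Since $\cI_\infty(\cM)\subseteq\cT_\infty(\cX)$, it also shows that $\cK^\infty_m$ is invariant. The matrices are invertible, so the cones
\[
\cZ_j:=\bigcup_{|w|=j}A_w\cK^\infty_m
\]
are closed, and they decrease with $j$. Let $\Omega$ be their intersection and take $v\in\Omega\setminus\{0\}$. We check the three hypotheses of Fact~\ref{f:cones}(iii) for the set $\cM$.

First, $v\in\cZ_m\setminus\{0\}\subseteq\cI_\infty(\cM)$ by Lemma~\ref{l:strict}.

Second, the unit vectors of $\cZ_m$ form a compact subset of $\cI_\infty(\cM)$. Hence there is $R$ such that every $y\in\cZ_m$ with $\|y\|>R$ lies in $\inte\cM$. For each $j$ we can write $v=A_wy$ with $|w|=j$ and $y\in\cZ_m$. By \eqref{eq:exp}, $\|y\|>R$ when $j$ is large. Thus $v\in A_w(\inte\cM)\subseteq\inte\cM$. This proves $\Omega\setminus\{0\}\subseteq\inte\cM$, and in particular $tv\in\inte\cM$ for all $t>0$.

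Third, for each $j$ there is a word $w$ of length $m$ with $A_w^{-1}v\in\cZ_j$. One word serves infinitely many $j$, and then $y:=A_w^{-1}v$ lies in $\Omega\setminus\{0\}$. By the previous paragraph, the open ray through $y$ lies in $\cM$. Consequently $y\in\cK^0_m$, and Lemma~\ref{l:strict} gives $v=A_wy\in\cI_0(\cM)$.

We conclude that $\Omega\setminus\{0\}\subseteq\cI(\cM)\subseteq\cI(\cX)$. As $\cI(\cX)$ is open, compactness of the unit sphere yields $j>m$ with $\cZ_j\setminus\{0\}\subseteq\cI(\cX)$. Since $\cK^\infty_{j-1}\subseteq\cK^\infty_m$, condition \eqref{eq:Ci} holds with index $j-1$.
\end{proof}

\begin{remark}
Genericity cannot be omitted. A half-disc centered at the origin is invariant under $x\mapsto x/2$, but \eqref{eq:C0} fails along its diameter.
\end{remark}

For compact constraints, the same method shows that Assumption~\ref{as:stable} is generically indispensable. The tuples with $\rho(\cA)=1$ form a null set, since $\rho$ is continuous and positively homogeneous \cite{Jungers}. Thus, when $\cX$ is compact, Theorem~\ref{th:nec} and the next statement together characterize termination for almost every tuple, stable or not.

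\begin{proposition}\label{p:unstable}
Let $\cX$ be compact and semi-algebraic. Suppose that $\cA$ is generic for $\cX$, that $\rho(\cA)>1$, and that $A_1$ has no eigenvalue of modulus one. Then \eqref{eq:iter} terminates if and only if $\cK^0_m\subseteq\{0\}$ for some $m$. In that case $\cM\subseteq\{0\}$.
\end{proposition}
\begin{proof}
Suppose that the iteration terminates, and take $m$ from Lemma~\ref{l:strict}. If $\cK^0_m$ contained a non-zero vector, then $\cI_0(\cM)$ would be non-empty and $\cM$ would contain a ball. All products $A_w$ map this ball into the bounded set $\cX$, which contradicts $\rho(\cA)>1$.

Conversely, let $\cK^0_m\subseteq\{0\}$. Then some open ball $\cO$ around the origin contains no non-zero point of $\cS_m$. For $x\in\cM$, the sequence $A_1^tx$ is bounded and hence tends to zero. It stays in $\cS_m$, so it is eventually zero, and $x=0$. The compact sets $\cS_k\setminus\cO$ therefore decrease to the empty set. For large $k$ we obtain $\cS_k=\cX\cap\{0\}=\cM$.
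\end{proof}

\section{Implementation and its limits}\label{sec:impl}

\subsection{Checking the conditions}

All the cones above are semi-algebraic and computable, so each condition is decidable for a given index. In the regular case, linear programming in the original dimension is enough.

Let $\cX=\{x:c_i(x)\le0,\ i=1,\dots,p\}$ be compact, with polynomials $c_i$ and with $0\in\partial\cX$. Put $J:=\{i:c_i(0)=0\}$ and $g_i:=\nabla c_i(0)$. Suppose that some $v$ satisfies $g_i^\top v<0$ for all $i\in J$. Then $\cT_0(\cX)$ is given by the inequalities $g_i^\top v\le0$, $i\in J$, and $\cI_0(\cX)$ by their strict versions. Hence \eqref{eq:C0} holds with index $k$ if and only if
\[
\delta:=\min_{i\in J,\ |w|=k+1}\ \min_{\|v\|_\infty=1}\ \max\Big\{-g_i^\top A_wv,\ \max_{j\in J,\ |u|\le k}g_j^\top A_uv\Big\}>0.
\]
Each inner minimum takes $2n$ linear programs, one for each facet of the cube.

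The number $\delta$ also makes the bound \eqref{eq:kbar} explicit. Take $L>0$ such that $|c_j(A_ux)-g_j^\top A_ux|\le L\|x\|_\infty^2$ for $j\in J$, $|u|\le k+1$ and $\|x\|_\infty\le1$. Let $x\in\cS_k$ with $0<\|x\|_\infty<\min\{1,\delta/L\}$. Then $g_j^\top A_ux<\delta\|x\|_\infty$ for all $j\in J$ and $|u|\le k$. This forces $g_i^\top A_wx\le-\delta\|x\|_\infty$, and hence $c_i(A_wx)<0$, for all $i\in J$ and $|w|=k+1$. So \eqref{eq:r} holds for any $r<\min\{1,\delta/L\}$ such that the constraints outside $J$ are satisfied on the ball of radius $\Gamma r$.

\subsection{An accelerated iteration in the plane}

Let $\cY\subseteq\R^2$ be closed and semi-algebraic, with $0\in\cY$. Near the origin, its complement is a finite union of disjoint open curvilinear sectors, which we call the \emph{gaps} of $\cY$. The \emph{angle} of a gap is the limit, as $r\to0$, of the angular length of its intersection with the circle of radius $r$.

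\begin{definition}
The set $\cY$ has \emph{wide gaps} if each of its gaps has angle at least $\pi$.
\end{definition}

Neighborhoods of the origin have no gaps, and convex sets have wide gaps. So does a set $\{x:c_i(x)\le0,\ i=1,\dots,p\}$ in which every constraint that is active at the origin has a non-zero gradient there, since each such constraint excludes a curvilinear sector of angle $\pi$.

Let $\cB$ be the finite set of products $A_w$ with $1\le|w|\le4$ whose two eigenvalues are real and positive. Under Assumption~\ref{as:stable}, these eigenvalues lie in $(0,1)$. For $B\in\cB$, define
\[
\cE_B(\cY):=\cl\{x:\ B^tx\in\cY\text{ for all sufficiently large }t\in\N\}.
\]
This set is semi-algebraic and computable (Lemma~\ref{l:ev}), and it contains every invariant subset of $\cY$. Algorithm~\ref{alg} uses it as an additional constraint.

\begin{algorithm}[h]
\caption{\textbf{Inputs:} a stable planar tuple $\cA$ and a compact semi-algebraic set $\cX\ni0$ with wide gaps. \textbf{Output:} the set $\cM$.}\label{alg}
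\begin{algorithmic}[1]
\STATE $\cY_0\leftarrow\cX$, \ $j\leftarrow0$
\REPEAT
\STATE $\cY_{j+1}\leftarrow\cY_j\cap\cC(\cY_j)\cap\bigcap_{B\in\cB}\cE_B(\cY_j)$
\STATE $j\leftarrow j+1$
\UNTIL{$\cY_j=\cY_{j-1}$}
\RETURN $\cY_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:plane}
Consider the System \eqref{eq:sys} with $n=2$ under Assumption~\ref{as:stable}. Let $\cX$ be a compact semi-algebraic set that contains the origin and has wide gaps. Then Algorithm~\ref{alg} stops after finitely many steps and returns $\cM$. In particular, $\cM$ is semi-algebraic, and it is computable from algebraic data.
\end{theorem}

The matrices may be singular and need not be generic. The proof, given in the Appendix, follows the at most four curves that bound $\cY_j$ near the origin. It shows that their tangents, their orders of contact, their leading coefficients and finally the curves themselves become constant.

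\subsection{Undecidability}

We use the following result \cite[Theorem 3.2]{QSDL}. There are a finite family of non-singular $2\times2$ integer matrices and a rational line through the origin such that no algorithm decides, given a second rational line, whether some product, possibly empty, maps the first line to the second. A unimodular change of basis makes the second line horizontal. Hence no algorithm decides, given non-singular $B_1,\dots,B_m\in\Z^{2\times2}$ and $z\in\Z^2\setminus\{0\}$, whether
\begin{equation}\label{eq:hit}
(B_wz)_2=0\quad\text{for some word }w.
\end{equation}
Consider a pair of tangent discs, a ball and a polytope, each with the origin on its boundary:
\begin{gather*}
\cX_2:=\{y\in\R^2:\|y\|^4\le y_2^2\},\qquad
\cX_3:=\{y\in\R^3:\|y\|^2\le y_3\},\\
\cX_4:=\{y\in\R^4:\|y\|_\infty\le1,\ 0\le y_4\le y_3\}.
\end{gather*}

\begin{theorem}\label{th:undec}
Fix $n\in\{2,3,4\}$ and $\cX=\cX_n$. Given finitely many rational $n\times n$ matrices of norm at most $1/2$, it is undecidable (i) whether $\cM=\{0\}$, (ii) whether a given rational point lies in $\cM$, and (iii) whether the iteration \eqref{eq:iter} terminates.
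\end{theorem}
\begin{proof}
Define a map $\psi:\R^2\to\R^n$ and a basis $h_1,\dots,h_n$ of linear forms as follows:
\[
\begin{array}{c|c|c}
n&\psi(x)&h_1(y),\dots,h_n(y)\\\hline
2&(x_1,x_2)&y_1,\ y_2\\
3&(x_1^2,x_1x_2,x_2^2)&y_1,\ y_3,\ y_1+2y_2+y_3\\
4&(x_1^2,x_1x_2,x_2^2,1)&y_1,\ y_3,\ y_1+2y_2+y_3,\ y_4
\end{array}
\]
For $n=3,4$, this is the classical squaring device that turns a zero test into a sign test, and the forms $h_j$ are non-negative on the image of $\psi$.

Take an instance of \eqref{eq:hit}. There are integer matrices $C_i$ with $\psi(B_ix)=C_i\psi(x)$. Put $\zeta:=\psi(z)$ and $\eta:=\|\zeta\|^{-2}\le1$, and choose an integer $N\ge4$ with $N\ge\|C_i\|^2$ for all $i$. The modes of the system are the matrices $C_i/N$ and the maps $R_j:y\mapsto\frac{\eta}{6}h_j(y)\zeta$. All of them have norm at most $1/2$.

Suppose that \eqref{eq:hit} holds for a word $w$, so that $B_wz=(c,0)$ with $c\ne0$. Every $y\neq0$ is sent by some $R_j$ to a non-zero multiple of $\zeta$. The word $w$ then sends it to a non-zero multiple of $\psi(c,0)$, and no such multiple lies in $\cX_n$. Hence $\cS_{|w|+1}=\cM=\{0\}$.

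Suppose that \eqref{eq:hit} fails. Let $\Delta:=[-\eta,\eta]$ if $n=2$, and $\Delta:=[0,\eta]$ otherwise. Let $\cO$ be the set of all points $y=\delta N^{-|w|}C_w\zeta$ with $\delta\in\Delta$. Such a point satisfies
\[
\|y\|^2\le\delta^2N^{-|w|}\|\zeta\|^2\le|\delta|N^{-|w|}\le1.
\]
Since $(B_wz)_2$ is a non-zero integer, we have $|y_2|\ge|\delta|N^{-|w|}$ for $n=2$, and $y_3\ge\delta N^{-|w|}$ for $n=3,4$. For $n=4$ we also have $y_4=\delta N^{-|w|}$. Thus $\cO\subseteq\cX_n$. The set $\cO$ is preserved by each $C_i/N$, and by each $R_j$ because $\eta h_j(y)/6\in\Delta$ on $\cO$. Hence $\eta\zeta\in\cO\subseteq\cM$.

This proves (i) and (ii). A procedure for (iii) would also decide \eqref{eq:hit}. If it reports non-termination, then \eqref{eq:hit} fails. If it reports termination, we run the iteration to its end and test whether $\cM=\{0\}$.
\end{proof}

\section{Examples}\label{sec:ex}

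\begin{example}[A boundary that no iterate contains]
Let
\[
A_1=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix},\quad
A_2=\begin{bmatrix}1/2&1/4\\0&1/16\end{bmatrix},\quad
\cX=\{x:\ \|x\|\le1,\ \ x_2+x_1^2+x_2^2\ge0\}.
\]
Here the equilibrium rests on a round obstacle. At the point $A_1^tx$, the second constraint reads $x_2+x_1^2+4^{-t}x_2^2\ge0$. Therefore $\cE_{A_1}(\cX)=\{x_2+x_1^2\ge0\}$, and
\[
\cY_1\subseteq\cP:=\{x:\ \|x\|\le1,\ x_2+x_1^2\ge0\}\subseteq\cX.
\]
Both matrices are contractions, and $A_1$ preserves $\cP$. So does $A_2$: this is clear when $x_2\ge0$, and otherwise $|x_2|\le x_1^2\le|x_1|$ gives $(x_1/2+x_2/4)^2\ge x_1^2/16\ge-x_2/16$. Thus $\cM=\cP=\cY_1$. The boundary of $\cM$ contains an arc of a parabola, whereas the boundary of each $\cS_k$ lies on finitely many ellipses. The iteration \eqref{eq:iter} never terminates, while one accelerated step is exact.
\end{example}

\begin{example}[The angle $\pi$ is optimal]
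Let $\cX$ be the closed unit disc minus an open convex cone of any angle in $(0,\pi)$. In suitable linear coordinates $(s_1,s_2)$, this cone is $\{s_1<s_2<2s_1\}$. Let $D$ be the map $\diag(1,4)$ in these coordinates. Take the modes $\lambda D$ and $\lambda D^{-1}$, with $\lambda>0$ so small that both are contractions. Then $\cM$ is the disc minus the cones $\{4^js_1<s_2<2\cdot4^js_1\}$, $j\in\Z$. The set $\cM\setminus\{0\}$ has infinitely many connected components, so $\cM$ is not semi-algebraic.
\end{example}

\begin{example}[The dimension two is optimal]
This example is of the kind given in \cite{DX}. Take the single mode $\diag(1/2,1/4,1/8)$ and the polytope $\cX=\{\|x\|_\infty\le1,\ x_1+x_2+x_3\ge0\}$. Then $\cM$ consists of the points of the cube for which $x_1+x_2s+x_3s^2\ge0$ at all $s=2^{-t}$, $t\in\N$. At the coefficient vector of $(s-2^{-t})^2/4$, the $t$-th inequality is active and all the others hold with a common positive margin. Hence $\partial\cM$ contains open pieces of infinitely many planes, and $\cM$ is not semi-algebraic.
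\end{example}

\section{Conclusions and future work}\label{sec:concl}

For stable switching systems under closed semi-algebraic constraints, boundedness and the interior point hypothesis can be replaced by two conic conditions, which are always sufficient and almost always necessary for termination. For compact planar constraints with wide gaps, the domain of attraction can be computed exactly whether or not these conditions hold.

By Theorem~\ref{th:undec}, no decidable criterion can describe termination for all rational systems. Three questions remain open here: bounding the number of steps of Algorithm~\ref{alg}, deciding membership in $\cM$ for planar sets whose gaps have positive angles below $\pi$, and deciding it for polytopes in $\R^3$.

\begin{thebibliography}{99}

\bibitem{AG} A.~A. Ahmadi and O.~G\"unl\"uk. Robust-to-dynamics optimization. arXiv:1805.03682, 2018.

\bibitem{AJ} N.~Athanasopoulos and R.~M. Jungers. Computing the domain of attraction of switching systems subject to non-convex constraints. In \emph{Hybrid Systems: Computation and Control}, 2016. arXiv:1510.07483.

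\bibitem{BO} G.~Bitsoris and S.~Olaru. Further results on the linear constrained regulation problem. In \emph{21st Mediterranean Conference on Control and Automation}, pages 824--830, 2013.

\bibitem{BM} F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{BC} V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory of Computing Systems}, 36:231--245, 2003.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CLO} D.~Cox, J.~Little, and D.~O'Shea. \emph{Using Algebraic Geometry}. Springer, second edition, 2005.

\bibitem{DX} L.~Dai and B.~Xia. Non-termination sets of simple linear loops. arXiv:1206.0232, 2012.

\bibitem{GT} E.~G. Gilbert and K.~T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. \emph{IEEE Transactions on Automatic Control}, 36(9):1008--1020, 1991.

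\bibitem{HFG} M.~Hark, F.~Frohn, and J.~Giesl. Termination of triangular polynomial loops. arXiv:1910.11588, 2019.

\bibitem{Jungers} R.~M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{LS} J.~Leroux and G.~Sutre. Accelerated data-flow analysis. In \emph{Static Analysis Symposium}, 2007.

\bibitem{QSDL} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, and J.~Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562, 2026.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Tiwari} A.~Tiwari. Termination of linear programs. In \emph{Computer Aided Verification}, 2004.

\bibitem{WA} K.~Wang and D.~Axehill. The maximal robust positively invariant set for linear difference inclusions. arXiv:2609.39499, 2026.

\bibitem{WJO} Z.~Wang, R.~M. Jungers, and C.~J. Ong. Computation of the maximal invariant set of discrete-time linear systems subject to a class of non-convex constraints. \emph{Automatica}, 125, 2021. arXiv:1912.09727.

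\end{thebibliography}

\appendix

\section{Branches at the origin}\label{ap:branches}

We use the standard local structure of planar semi-algebraic sets \cite[Ch.~9]{BCR}, together with Puiseux expansions. A \emph{branch} is the germ at the origin of a semi-algebraic curve that meets every small circle around the origin exactly once. Branches carry a dense cyclic order, taken counterclockwise, and intervals of branches refer to this order. An invertible matrix permutes the branches. It preserves or reverses the order according to the sign of its determinant.

Near the origin, a branch is either contained in a given semi-algebraic set or disjoint from it. The branches contained in the set form finitely many intervals, and they determine the set in a punctured neighborhood of the origin. For a closed set with at least one gap, the maximal such intervals are closed, and we call them \emph{sectors}. The complementary open intervals are the gaps. Each sector has a \emph{first edge} and a \emph{last edge}, which may coincide.

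A branch has a unit tangent $v$. In the coordinates $x=sv+hv^\perp$, $s>0$, it is either the ray $h=0$ or a graph
\[
h=cs^q+o(s^q),\qquad c\ne0,\quad q>1\text{ rational}.
\]
For a ray we put $(q,c):=(\infty,0)$. We partition the branches into \emph{classes} at five increasingly fine levels, according to the data that they share:
\[
\begin{array}{c|ccccc}
\text{level}&0&1&2&3&4\\\hline
\text{shared data}&\text{none}&v&(v,q,\operatorname{sign}c)&(v,q,c)&\text{the branch itself}
\end{array}
\]
Each class meets a sector of angle at most $\pi$ in an interval. Invertible matrices permute the classes of each level. Indeed, in the coordinates attached to $v$ and to its image, such a matrix reads $(s,h)\mapsto(\lambda s+\beta h,\mu h)$ with $\lambda>0$ and $\mu\neq0$. It preserves $q$ and multiplies $c$ by $\mu\lambda^{-q}$.

\begin{lemma}\label{l:fixed}
Let $B\in\R^{2\times2}$ have its eigenvalues in $(0,1)$, let $1\le\ell\le4$, and let $P$ be a class of level $\ell-1$. Suppose that the branches in $P$ fixed by $B$ meet infinitely many classes of level $\ell$. Then each class of level $\ell$ in $P$ contains exactly one fixed branch, and between any two of these classes there is a third.
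\end{lemma}
\begin{proof}
The tangent $v$ of a fixed branch is an eigenvector of $B$. Let $\lambda$ be its eigenvalue and $\mu$ the other one. If the branch is not a ray, the transformation rule for $c$ gives $\mu=\lambda^q\ne\lambda$. We may then replace $v^\perp$ by an eigenvector of the form $v^\perp+\beta'v$, which changes neither $q$ nor $c$. In these coordinates the branch $h=\varphi(s)$ satisfies $\varphi(\lambda s)=\lambda^q\varphi(s)$. Since $\varphi(s)/s^q\to c$, it follows that $\varphi(s)=cs^q$. Conversely, when $\mu=\lambda^q$, every curve $h=c's^q$ is fixed.

Consequently, the fixed branches in $P$ meet at most three classes if $\ell=2$, and at most one if $\ell=4$. So these two cases do not occur. If $\ell=1$, then $B$ has infinitely many eigendirections. It is therefore scalar, and its fixed branches are exactly the rays. If $\ell=3$, the fixed branches in $P$ are the curves $h=c's^q$, one for each $c'$ of the prescribed sign. The conclusion holds in both cases.
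\end{proof}

\section{Properties of the acceleration}

\begin{lemma}\label{l:ev}
Let $B\in\R^{2\times2}$ have its eigenvalues in $(0,1)$, and let $\cY\subseteq\R^2$ be closed and semi-algebraic with $0\in\cY$.
\begin{enumerate}
\item[(i)] The set $\cE_B(\cY)$ is semi-algebraic, and it is computable from algebraic data.
\item[(ii)] Every edge of $\cE_B(\cY)$ is fixed by $B$. Every branch in $\cY$ that is fixed by $B$ lies in $\cE_B(\cY)$.
\item[(iii)] Every gap of $\cE_B(\cY)$ meets a gap of $\cY$.
\item[(iv)] Suppose that $\cY$ has wide gaps. If $e$ is an edge of a sector $\Sigma$ of $\cY$ and $B^{-1}e\in\Sigma\setminus\{e\}$, then $e$ does not lie in $\cE_B(\cY)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $B^t$ for real $t$ through the real logarithm of $B$. If $B$ is not diagonalizable, then $B^t=\lambda^t(I+tQ)$, where $Q:=B/\lambda-I$ and $Q^2=0$. The forward orbit $\{B^tx:t\ge0\}$ of a point is connected and tends to the origin. It stays as close to the origin as we wish if $x$ is small enough.

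(i) This is the dominant term argument of \cite{Tiwari,HFG}. For a polynomial $f$ we have a finite expansion $f(B^tx)=\sum f_{\nu,k}(x)\,\nu^tt^k$ over distinct pairs $(\nu,k)$, with $\nu>0$ and polynomials $f_{\nu,k}$. For all large real $t$, its sign is that of the non-zero coefficient $f_{\nu,k}(x)$ with the lexicographically largest pair, or zero if there is none. Apply this to the polynomials that describe $\cY$. Each orbit is then either eventually inside $\cY$ or eventually outside it, and the first alternative is an explicit Boolean combination of sign conditions on $x$. Taking the closure proves (i). We also see that $\cE_B(\cY)$ is mapped onto itself by $B^t$ for every real $t$.

(ii) Near the origin, $\partial\cE_B(\cY)\setminus\{0\}$ is the disjoint union of the distinct edges. The forward orbit of a small point on an edge is connected and stays in this boundary, so it stays on that edge. Hence the edge is fixed. For the second statement, the iterates of a small point on a fixed branch in $\cY$ remain on that branch.

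(iii) The forward orbit of a small point in a gap of $\cE_B(\cY)$ stays in that gap, tends to the origin, and is eventually outside $\cY$.

(iv) By symmetry, let $e$ be the first edge of $\Sigma$, and let $G$ be the gap that ends at $e$.

Suppose first that $G$ contains a ray $\gamma$ spanned by an eigenvector of $B$. Consider the intervals $G':=(\gamma,e)\subseteq G$ and $G'':=B^{-1}G'=(\gamma,B^{-1}e)$. By hypothesis, $G''$ contains both $G'$ and $e$. View these intervals as open subsets of a small disc. Since $BG''=G'\subseteq G''$ near the origin, every small $x\in G''$ satisfies $B^tx\in G'$ for all integers $t\ge1$. As $G''$ is open, it is disjoint from $\cE_B(\cY)$ near the origin, and so is $e$.

Suppose now that $G$ contains no such ray. Its angle is at least $\pi$, and eigendirections come in opposite pairs. Hence $B$ has a single eigenline, the angle of $G$ is exactly $\pi$, and both ends of $G$ are tangent to that line. Let $H$ be the open half-plane, bounded by the eigenline, whose rays lie in $G$. The branch $e$ is not the eigenray to which it is tangent, because it is not fixed. It does not lie beyond that ray either, because the ray is not in $G$. Thus $e$ lies in $H$.

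For $x\in H$, the point $B^tx=\lambda^t(x+tQx)$ stays in $H$. Its angle with the eigenline is at least a positive constant times $1/t$ for large $t$, while its norm decays exponentially. At distance $r$ from the origin, the ends of $G$ make an angle $O(r^\kappa)$ with the eigenline, for some $\kappa>0$. Hence $B^tx\in G$ for all large $t$. The open set $H$ is therefore disjoint from $\cE_B(\cY)$, and so is $e$.
\end{proof}

\section{Proof of Theorem~\ref{th:plane}}

By Lemma~\ref{l:ev}(i) and induction, the sets $\cY_j$ are compact, semi-algebraic and computable, and they satisfy $\cM\subseteq\cY_{j+1}\subseteq\cY_j\subseteq\cX$. If $\cY_{j+1}=\cY_j$, then $\cY_j$ is invariant and hence equals $\cM$. It remains to prove that $\cY_j=\cM$ for some $j$.

\medskip\noindent\emph{Step 1: it suffices to work near the origin.}
Suppose that $\cY_j$ and $\cY_{j+1}$ agree on the ball $\{\|x\|\le r\}$. Then every mode maps the points of $\cY_j$ in this ball into $\cY_j$. Choose $\tau$ with $\Gamma\varepsilon^\tau\max_{x\in\cX}\|x\|\le r$, and let $x\in\cY_{j+\tau}$. We have $A_wx\in\cY_j$ for $|w|\le\tau$, and $\|A_wx\|\le r$ for $|w|\ge\tau$. By induction, $A_wx\in\cY_j$ for all $w$. Thus $\cY_{j+\tau}=\cM$, and we only need to show that the germs of the sets $\cY_j$ at the origin become constant.

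\medskip\noindent\emph{Step 2: there are at most four edges.}
We show by induction that every $\cY_j$ has wide gaps. An invertible matrix preserves pairs of opposite directions, so it preserves the property of having angle at least $\pi$. If $A_i$ is singular, then near the origin $A_i^{-1}\cY_j$ is the plane, the line $\ker A_i$, or a half-plane bounded by that line. Finally, each gap of $\cE_B(\cY_j)$ meets a gap of $\cY_j$ by Lemma~\ref{l:ev}(iii). Hence every gap of $\cY_{j+1}$ contains a gap of $\cY_j$ or of some $A_i^{-1}\cY_j$, and its angle is at least $\pi$.

If no $\cY_j$ has a gap, or if the origin is isolated in some $\cY_j$, the germs become constant. Otherwise, for large $j$, the set $\cY_j$ has one or two sectors, each of angle at most $\pi$. If there are two, they have angle zero and opposite tangents. A later set then either keeps one sector inside each of them, or loses one of them and never has two sectors again.

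After discarding finitely many indices, the number of sectors is therefore constant and the sectors form nested sequences. We denote their edges by $e^a_j$, where the label $a$ specifies the sequence and whether the edge is first or last. There are at most four labels. First edges move counterclockwise and last edges move clockwise, inside a fixed sector. In particular, an edge never returns to a class that it has left.

We prove by induction on $\ell$ that the level $\ell$ class of every $e^a_j$ is eventually constant. This is trivial for $\ell=0$, and the case $\ell=4$ finishes the proof. Let $\ell\geq 1$, and discard further indices so that the classes of level $\ell-1$ are constant. From now on, ``class'' means class of level $\ell$. Call $(a,j)$ a \emph{move} if $e^a_{j-1}$ and $e^a_j$ lie in different classes. Assume, for a contradiction, that there are infinitely many moves. We write the arguments for a first edge $a$; the other case is symmetric.

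\medskip\noindent\emph{Step 3: late moves are caused by invertible modes.}
At a move $(a,j)$, the branches just before $e^a_j$ lie in $\cY_{j-1}$ but not in $\cY_j$. Hence $e^a_j$ is a first edge of some $A_i^{-1}\cY_{j-1}$ or of some $\cE_B(\cY_{j-1})$. If $A_i$ is singular, this edge is one of the two rays of $\ker A_i$. By monotonicity, this accounts for only finitely many moves.

Suppose that, for some $a$ and $B$, there are infinitely many moves $(a,j)$ at which $e^a_j$ is a first edge of $\cE_B(\cY_{j-1})$. These edges are fixed by $B$ and lie in distinct classes, within one class of level $\ell-1$. So Lemma~\ref{l:fixed} applies. Take one such move. The interval $(e^a_{j-1},e^a_j)$ contains a fixed branch, and all its fixed branches lie in $\cE_B(\cY_{j-1})$ by Lemma~\ref{l:ev}(ii). The gap of $\cE_B(\cY_{j-1})$ that ends at $e^a_j$ therefore starts at an edge $f\in(e^a_{j-1},e^a_j)$. The branches $f$ and $e^a_j$ are distinct and fixed. By Lemma~\ref{l:fixed}, they lie in different classes and there is another fixed branch between them. That branch lies both in the gap and in $\cE_B(\cY_{j-1})$, which is absurd.

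Thus, at every sufficiently late move $(a,j)$,
\begin{equation}\label{eq:parent}
A_ie^a_j=e^b_{j-1}
\end{equation}
for some invertible $A_i$ and some label $b$. The labels $a$ and $b$ are of the same kind, first or last, if $\det A_i>0$, and of opposite kinds otherwise.

\medskip\noindent\emph{Step 4: in \eqref{eq:parent}, the pair $(b,j-1)$ is also a move.}
Let $f:=A_i^{-1}e^b_{j-2}$. This is a first edge of the set $A_i^{-1}\cY_{j-2}$, which contains $\cY_{j-1}$. The interval $[f,e^a_j]$ is the pre-image of the interval swept by the edge $b$ between the times $j-2$ and $j-1$. If $(b,j-1)$ were not a move, this interval would lie in a single class, and so it would not contain $e^a_{j-1}$. Then $f\in(e^a_{j-1},e^a_j]$. The branches just before $f$ would lie in $\cY_{j-1}$ but not in $A_i^{-1}\cY_{j-2}$, a contradiction.

\medskip\noindent\emph{Step 5: a product in $\cB$ recurs.}
Starting from a late move, apply Steps 3 and 4 four times. Two of the five labels obtained coincide. This gives a label $a$, times $p<p'\le p+4$, and a word $w$ of length $p'-p$ with $\det A_w>0$, such that
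\begin{equation}\label{eq:cycle}
A_we^a_{p'}=e^a_p,\qquad\text{and $e^a_p$, $e^a_{p'}$ lie in different classes.}
\end{equation}
There are finitely many pairs $(a,w)$, so one of them satisfies \eqref{eq:cycle} for infinitely many $p$. Fix it and put $B:=A_w$.

Let $\Sigma_j$ be the sector of $\cY_j$ that carries the label $a$. We have $B\cY_{p'}\subseteq\cY_p$, so \eqref{eq:cycle} and connectedness give $B\Sigma_{p'}\subseteq\Sigma_p$. The tangents of the branches in $\Sigma_j$ form nested closed arcs of the unit circle, of length at most $\pi$. Their intersection is a closed arc, possibly a single point, which the map $v\mapsto Bv/\|Bv\|$ sends into itself. This map has a fixed point, so $B$ has a positive eigenvalue. Since $\det B>0$, both eigenvalues are positive, and $B\in\cB$.

\medskip\noindent\emph{Step 6: the contradiction.}
For each of the infinitely many $p$ in \eqref{eq:cycle}, we have $B^{-1}e^a_p=e^a_{p'}\in\Sigma_p\setminus\{e^a_p\}$. By Lemma~\ref{l:ev}(iv), the branch $e^a_p$ does not lie in $\cE_B(\cY_p)$. The branch $e^a_{p+1}$ does, by the definition of $\cY_{p+1}$. Hence the interval $(e^a_p,e^a_{p+1}]$ contains an edge of $\cE_B(\cY_p)$, and this edge is fixed by $B$.

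The sequence $e^a_j$ is monotone and changes class infinitely often. These fixed branches therefore meet infinitely many classes, all within one class $P$ of level $\ell-1$. By Lemma~\ref{l:fixed}, every class in $P$ contains a fixed branch, and is thus mapped to itself by $B$. This contradicts \eqref{eq:cycle}. So there are only finitely many moves, which completes the induction and the proof. \qed

\end{document}
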